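# A LIMIT LAW FOR THE CLUSTER CENTERS OF THE KOLMOGOROV-SMIRNOV K-MEANS ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how close the centers found by the Kolmogorov-Smirnov (KS) based K-means algorithm are to the distributions that generate the clusters. The center of a cluster of $m$ sequences of length $n$ is the member with the smallest total KS distance to the others. When $m\to\infty$ and $(\log m)^5/n\to0$, its KS distance to the generating distribution, multiplied by $\frac3\pi\sqrt n\log\log m$, is shown to converge in law to the maximum of two independent Kolmogorov variables. The center therefore improves only doubly logarithmically with the cluster size, whereas the best member has error of order $(n\log m)^{-1/2}$. The error of the center lies in the two tails, where it forms two independent Brownian bridges. For large fixed $n$ and $m\to\infty$, the error stays above a multiple of $n^{-2/3}$, although members with error close to $1/(2n)$ are available.

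***Index Terms***— Kolmogorov-Smirnov distance, K-means algorithm, medoid, Brownian bridge, small ball probability.

## 1. INTRODUCTION

A center-based clustering algorithm produces a partition of the data and a representative of each class. Wang, Bucci, Liang, Chen and Varshney [1] clustered sequences from unknown continuous distributions by a K-means algorithm under the KS distance, and showed that the partition is wrong with exponentially small probability. Their representative is the *medoid*, the member of a cluster with the smallest total distance to the other members. This paper determines how well the medoid describes the distribution behind its cluster.

Later work on sequence clustering treats composite clusters [2] and linkage methods [3], and again measures only the correctness of the partition. Medoids in general metric spaces are known to converge to population minimizers under mild conditions [4–7], and bounds on their excess objective value are given in [8]. These results do not give the order of the distance between the KS medoid and the generating distribution. To our knowledge, neither this order nor a limit law has been obtained before. The *best* member of a cluster is easier to study, through the known link between random codebooks and Gaussian small ball probabilities [9]. One might expect the medoid to be about as good as the best member, but it is not.

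The paper makes three contributions. First, for a cluster of $m$ sequences of length $n\gg(\log m)^5$, a functional limit theorem is proved for the error of the medoid. The error has order $1/(\sqrt n\log\log m)$, and the constant and the limit distribution are explicit. Second, for fixed $n$ and $m\to\infty$, the extreme samples of the medoid move to the ends of the support, and for large $n$ its error remains at least of order $n^{-2/3}$. Third, a simple change of the center update is shown to match the best member in both regimes.

## 2. SYSTEM MODEL

### 2.1. Center Estimation Problem

A cluster consists of independent sequences $\mathbf x_1,\dots,\mathbf x_m$, each made of $n$ i.i.d. samples from a continuous distribution $p$. Write $F_p$ for its c.d.f., $F_{\mathbf x}$ for an empirical c.d.f., and $d_{KS}$ for the supremum distance between two c.d.f.s. The center update of [1] returns

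$$\mathbf c\in\arg\min_{\mathbf x_i}\sum_{j=1}^m d_{KS}(\mathbf x_i,\mathbf x_j),\tag{1}$$

with ties broken arbitrarily. The quantity of interest is $d_{KS}(\mathbf c,p)$. Applying $F_p$ to all samples almost surely preserves all these distances, so we take $p$ uniform on $[0,1]$.

It suffices to study one true cluster. Suppose $M$ sequences come from distributions at pairwise KS distance greater than $D$. By Lemma 2.1(a) below, with probability at least $1-2Me^{-nD^2/8}$ every sequence is within $D/4$ of its distribution. Distances within clusters are then at most $D/2$, and all other distances exceed $D/2$. Both clustering algorithms of [1] then find the true partition at initialization and keep it, so their final centers are given by (1).

### 2.2. Preliminaries of Brownian Bridge

Let $B$ and $W$ denote standard Brownian bridges on $[0,1]$, and let $\varphi_s$ be the $\mathcal N(0,s)$ density. Put $\|f\|_A=\sup_A|f|$ and $\|f\|=\|f\|_{[0,1]}$. The positive constants $c,C$ may change from line to line. We use four published results.

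**Lemma 2.1.**

*(a) [10] $P(d_{KS}(\mathbf x_1,p)>\epsilon)\le2e^{-2n\epsilon^2}$.*

*(b) [11] The process $\alpha_1(t)=\sqrt n(F_{\mathbf x_1}(t)-t)$ can be coupled with $W$ so that $P(\sqrt n\|\alpha_1-W\|>C\log n+y)\le Ce^{-cy}$ for all $y>0$.*

*(c) [12] If $0<\theta<1$ and closed sets in $C[0,1]$ satisfy $\theta A+(1-\theta)A'\subset A''$, then $P(W\in A'')\ge P(W\in A)^\theta P(W\in A')^{1-\theta}$.*

*(d) [13, 14] If $A,A'\subset C[0,1]$ are closed, convex and symmetric, then $P(W\in A\cap A')\ge P(W\in A)P(W\in A')$.*

On an interval $J$ of length $h\le3/4$, the increments of $B$ have density at most $2$ with respect to those of Brownian motion. Hence the oscillation of $B$ satisfies

$$P(\operatorname{osc}_JB>y\sqrt h)\le4e^{-y^2/8}.\tag{2}$$

Let $q^a_s(x,y)$ be the transition density of Brownian motion killed on leaving $(-a,a)$. On the event $\|B\|<a$, the values of $B$ at times $s_1<\dots<s_l$ have density $\sqrt{2\pi}\,q^a_{s_1}(0,x_1)\cdots q^a_{1-s_l}(x_l,0)$.

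**Lemma 2.2.** *If $s\ge a^2$ and $|x|,|y|<a$, then*

$$\frac{(a-|x|)(a-|y|)}{2a^3}e^{-\pi^2s/(8a^2)}\le q^a_s(x,y)\le\frac2ae^{-\pi^2s/(8a^2)}.\tag{3}$$

*If $s\le a^2/4$ and $0<z\le a/2$, then*

$$q^a_s(0,a-z)\ge\frac{az}{2s}\varphi_s(a).\tag{4}$$

*Proof.* The eigenfunction expansion is

$$q^a_s(x,y)=\frac1a\sum_{j\ge1}e^{-j^2\pi^2s/(8a^2)}\sin\frac{j\pi(x+a)}{2a}\sin\frac{j\pi(y+a)}{2a}.$$

Since $|\sin jv|\le j|\sin v|$ and $\sum_{j\ge2}j^2e^{-(j^2-1)\pi^2/8}<1/2$, the sum lies between $1/2$ and $3/2$ times its first term. Together with $\cos(\pi x/2a)\ge1-|x|/a$, this gives (3).

For (4), put $g(x)=x\varphi_s(x)/s$. The method of images gives

$$q^a_s(0,a-z)=\int_{-z}^z\sum_{l\ge0}(-1)^lg((2l+1)a+v)\,dv.$$

On $[a/2,\infty)$ the function $g$ decreases and $g(x+2a)\le g(x)/2$. The integrand is therefore positive, and is at least $g(a)/2$ for $v\le0$. $\square$

### 2.3. Preliminaries of Mean KS Distance

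The Gaussian counterpart of the criterion in (1) is

$$\Phi(f)=E\|B-f\|-E\|B\|,\qquad f\in C[0,1].$$

It is convex, even, 1-Lipschitz and invariant under time reversal. By symmetry, $2\Phi(f)=E\Gamma_f$, where

$$\Gamma_f=\|B+f\|+\|B-f\|-2\|B\|\ge0.$$

Evaluating one of the first two norms at $t$ and the other at $s$ gives, for $\sigma=\pm1$,

$$\Gamma_f\ge B(t)+\sigma B(s)-2\|B\|+|f(t)-\sigma f(s)|.\tag{5}$$

The next two lemmas show that the sensitivity of $\Phi$ at distance $t$ from an endpoint is governed by

$$\rho(t)=\exp\Big(-\frac{\pi}{2\sqrt t}\Big).$$

**Lemma 2.3.** *For $0<t\le1/2$ and every $f$, $\ \Phi(f)\ge c\,\rho(t)\min\{\|f\|_{[t,1-t]},t\}^7$.*

*Proof.* By time reversal and monotonicity of $\rho$, it suffices to prove the bound with $|f(t)|$ in place of $\|f\|_{[t,1-t]}$. Put $r=\min\{|f(t)|,t\}/8$, and choose $\sigma$ with $|f(t)-\sigma f(3/4)|\ge|f(t)|$. By (5), $\Gamma_f\ge6r$ on

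$$A=\{\|B\|<a,\ B(t)>a-r,\ \sigma B(3/4)>a-r\}.$$

If $t\le1/64$, take $a=(\pi^2t/4)^{1/4}$. Apply (4) on $[0,t]$, and (3) on $[t,3/4]$ and $[3/4,1]$. This gives

$$P(A)\ge c\exp\Big(-\frac{a^2}{2t}-\frac{\pi^2}{8a^2}\Big)\int_0^r\!\!\int_0^rz^2z'^2\,dz\,dz'\ge c\,r^6\rho(t).$$

If $t>1/64$, take $a=1/8$ and apply (3) three times to get $P(A)\ge cr^6$. In both cases $\Phi(f)\ge3rP(A)$ proves the claim. $\square$

**Lemma 2.4.** *Suppose $f=g$ on $[t,1-t]$ and $\|f\|,\|g\|\le t^{1/3}$. Then, uniformly as $t\to0$,*

$$|\Phi(f)-\Phi(g)|\le\|f-g\|\,\rho(t)^{1-o(1)}.$$

*Proof.* Put $r=t^{1/3}$ and $H=\{\|B\|_{[0,t]}\ge\|B\|-2r\}$. Outside $H$ and its time reversal, both $\|B-f\|$ and $\|B-g\|$ are attained in $[t,1-t]$, so they are equal. It remains to show $P(H)\le\rho(t)^{1-o(1)}$.

Let $a\le1/2$ be a positive integer multiple of $r$. The reflection principle on $[0,t]$ and (3) on $[t,1]$ give

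$$P(H,\ a-r\le\|B\|<a)\le\frac Cr\exp\Big(-\frac{(a-3r)_+^2}{2t}-\frac{\pi^2(1-t)}{8a^2}\Big).$$

If $a\le t^{1/4}/2$, the second fraction in the exponent is at least $\pi/(2\sqrt t)$. Otherwise $a-3r\ge(1-6t^{1/12})a$, and by the arithmetic-geometric mean inequality the two fractions add up to at least $(1-o(1))\pi/(2\sqrt t)$. There are at most $1/r$ values of $a$. On the rest of $H$ we have $\|B\|_{[0,t]}\ge1/2-3r$, which has probability at most $Ce^{-c/t}$ by (2). $\square$

Write $f_\epsilon=\max\{-\epsilon,\min\{f,\epsilon\}\}$. The following inequality is a form of the submodularity of the maximum, familiar from discrete convex analysis [15].

**Lemma 2.5.** *$\Phi(f)\ge\Phi(f_\epsilon)+\Phi(f-f_\epsilon)$.*

*Proof.* On $[0,1]\times\{\pm1\}$ put $X(t,\sigma)=\sigma B(t)$ and $y(t,\sigma)=-\sigma f(t)$. Both $y_\epsilon$ and $y-y_\epsilon$ are nondecreasing functions of $y$. Let $i$ maximize $X+y_\epsilon$, and let $j$ maximize $X+y-y_\epsilon$. The two maxima add up to at most $X(i)+X(j)+\max\{y(i),y(j)\}$. Thus

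$$\|B-f_\epsilon\|+\|B-(f-f_\epsilon)\|\le\|B-f\|+\|B\|.$$

Taking expectations completes the proof. $\square$

**Lemma 2.6.** *The c.d.f. $G(\delta)=P(\Phi(W)\le\delta)$ is continuous. For small $\delta>0$,*

$$e^{-C/\delta^2}\le G(\delta)\le e^{-c/\delta^2},\tag{6}$$

*and whenever $\delta/2\le v\le w\le2\delta$,*

$$c\,\frac{w-v}{\delta^3}\le\log\frac{G(w)}{G(v)}\le C\,\frac{w-v}{\delta^3}.\tag{7}$$

*Proof.* The lower bound in (6) follows from $\Phi(W)\le\|W\|$ and (3).

For the upper bound, let $r$ be small and $h=r^2$. Take $\lfloor1/(2h)\rfloor$ consecutive intervals $J=[t,t+h]$ in $[1/4,3/4]$. For each $J$ and each multiple $a\in[1/4,1/2]$ of $r$, let $A_{J,a}$ be the event that

$$|B|<a\text{ outside }J,\qquad B(t),B(t+h)\in(a-r,a),\qquad a\le\|B\|_J<a+r.$$

These events are disjoint. For $x,y\in(a-r,a)$, reflection gives

$$q^{a+r}_h(x,y)-q^a_h(x,y)\ge\varphi_h(2a-x-y)-\varphi_h(2a+2r-x-y)-\varphi_h(1/2)\ge c/r.$$

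By (3), the kernels before and after $J$ are at least $c(a-x)$ and $c(a-y)$. Integrating yields $P(A_{J,a})\ge cr^3$.

Let $\nu(f)$ count the intervals $J$ with $|f(t+h)-f(t)|\ge5r$. For such an interval, (5) gives $\Gamma_f\ge r$ on $A_{J,a}$. Summing over $J$ and $a$ shows that $\Phi(f)\ge crh\,\nu(f)$. For Brownian motion, $\nu$ is binomial with a fixed positive success probability. The density bound preceding (2) therefore gives $P(\nu(W)\le c/h)\le2e^{-c/h}$ for a small enough $c$. This proves (6).

By Lemma 2.1(c) and convexity of $\Phi$, the function $\log G$ is concave on $(0,\infty)$. With (6), this gives continuity. Its slope on $[v,w]$ is at most its slope on $[\delta/4,\delta/2]$ and at least its slope on $[2\delta,b\delta]$ for any $b>2$. Applying (6), with $b$ a large constant, proves (7). $\square$

## 3. GROWING SAMPLE SIZE

Let $\alpha(t)=\sqrt n(F_{\mathbf c}(t)-t)$ be the error process of the center, and put

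$$\tau=\Big(\frac{\pi}{3\log\log m}\Big)^2.$$

This scale arises as follows. The best two values of the criterion in (1), after averaging and multiplication by $\sqrt n$, differ by about $(\log m)^{-3/2}$. A change confined to the outer fraction $t$ of the distribution moves this criterion by about $\rho(t)$. The two quantities agree at $t=\tau$, so the selection cannot see the tails beyond $\tau$.

**Theorem 3.1.** *Let $m\to\infty$ and $(\log m)^5/n\to0$. Then $\tau^{-1/2}\|\alpha\|_{[\tau,1-\tau]}\to0$ in probability, and*

$$\tau^{-1/2}\big(\alpha(\tau s),\,\alpha(1-\tau s)\big)_{0\le s\le1}\ \Rightarrow\ (B_1,B_2)$$

*in the uniform norm, where $B_1,B_2$ are independent Brownian bridges. In particular, for every continuous $p$ and every $x>0$,*

$$P\Big(d_{KS}(\mathbf c,p)\le\frac{\pi x}{3\sqrt n\,\log\log m}\Big)\ \longrightarrow\ \Big(1-2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2x^2}\Big)^2.$$

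The proof rests on two lemmas about the law $P_\delta$ of $W$ conditioned on $\Phi(W)\le\delta$, as $\delta\to0$. By Lemma 2.1(d), the bound (2) also holds for $W$ under $P_\delta$. Put

$$\lambda=\log\frac1\delta,\qquad t_u=\Big(\frac{\pi}{2u\lambda}\Big)^2,\qquad\text{so that}\quad\rho(t_u)=\delta^u.$$

**Lemma 3.2.** *For every $0<u<3$ there is $\kappa>0$ such that $P_\delta(\|W\|_{[t_u,1-t_u]}>\delta^\kappa)\to0$.*

*Proof.* For $u\le1/2$, Lemma 2.3 gives the claim with $\kappa=1/15$. We show that the claim for $u$, with exponent $\kappa$, implies it for every $v$ with $u<v<1+2u/3$. The iterates of $u\mapsto1+2u/3$ tend to $3$, so this suffices.

The condition on $v$ allows us to choose $\gamma,\kappa'>0$ such that $w=v+7\kappa'$ satisfies

$$w-u<\gamma<(3-w)/2.\tag{8}$$

Put $t=t_u$, $\epsilon=\delta^\kappa$, $N=\lceil\delta^{-2\gamma}\rceil$ and $h=t/N$. Divide each of $[0,t]$ and $[1-t,1]$ into $N$ cells of length $h$. Let $A$ be the event that $\Phi(W)\le\delta$ and

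1. $\|W\|_{[t,1-t]}\le\epsilon$;
2. the oscillation of $W$ on every cell is at most $\lambda\sqrt h$;
3. $\|W\|_{[t_v,1-t_v]}>\epsilon+\delta^{\kappa'}$.

Under $P_\delta$, the first condition holds with probability tending to one by hypothesis. The second fails with probability at most $8Ne^{-\lambda^2/8}\to0$. It therefore suffices to prove $P_\delta(A)\to0$.

On $A$, Lemma 2.3 gives $\Phi(W-W_\epsilon)\ge2\Delta$ with $\Delta=c\delta^w$. By Lemma 2.5,

$$\Phi(W_\epsilon)\le\delta-2\Delta.\tag{9}$$

In particular, $A$ is empty unless $\Delta\le\delta/2$.

Now work under the unconditioned law and construct a second path $W^*$. Keep $W$ on $[t,1-t]$, and keep its deviation from its chord on every cell. Resample the values at the $2(N-1)$ interior grid points from their conditional law given $W(t)$ and $W(1-t)$. The deviations from the chords are independent of the grid values and of $W$ on $[t,1-t]$, so $W^*$ is again a Brownian bridge.

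The new values in $[0,t]$ have density $\prod_{i=1}^N\varphi_h(z_i-z_{i-1})/\varphi_t(W(t))$, where $z_0=0$ and $z_N=W(t)$. On $A$, the path $W_\epsilon$ has the same two end values and also satisfies condition 2. Given such a $W$, the probability that all these new values are within $\sqrt h$ of $W_\epsilon$ is therefore at least

$$(2\sqrt h)^{N-1}(2\pi h)^{-N/2}\sqrt{2\pi t}\;e^{-N(\lambda+2)^2/2}\ge e^{-N\lambda^2}.$$

The same holds independently in $[1-t,1]$. When both events occur,

$$\|W^*-W_\epsilon\|\le(2\lambda+1)\sqrt h\le C\delta^\gamma.$$

The paths $W^*$ and $W_\epsilon$ then agree on $[t,1-t]$ and have norms at most $\epsilon+C\delta^\gamma\le t^{1/3}$. By Lemma 2.4, (8) and (9),

$$\Phi(W^*)\le\delta-2\Delta+\delta^{\gamma+u-o(1)}\le\delta-\Delta.$$

Hence $P(A)e^{-2N\lambda^2}\le G(\delta-\Delta)$. Dividing by $G(\delta)$ and using (7) gives

$$P_\delta(A)\le\exp\big(2N\lambda^2-c\,\delta^{w-3}\big).$$

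This tends to zero because $3-w>2\gamma$. $\square$

**Lemma 3.3.** *Fix $u>3$, put $t=t_u$, and for $0\le s\le1$ let*

$$Y_1(s)=\frac{W(ts)-sW(t)}{\sqrt t},\qquad Y_2(s)=\frac{W(1-ts)-sW(1-t)}{\sqrt t}.$$

*Under $P_\delta$, the law of $Y=(Y_1,Y_2)$ converges in total variation to that of $(B_1,B_2)$.*

*Proof.* Let $H=\{\|W\|\le t^{1/3}/2\}$. Applying Lemma 3.2 on $[t_2,1-t_2]$ and (2) on the two remaining intervals shows that $P_\delta(H)\to1$.

Without conditioning, $Y$ has the law of $(B_1,B_2)$ and is independent of $W$ on $[t,1-t]$. Form $W^*$ by replacing $Y$ with an independent copy $Y^*$. Then $W^*$ is a Brownian bridge independent of $Y$. The event $\sqrt t\max_i\|Y_i^*\|\le t^{1/3}/2$ is independent of $W$ and has probability $1-o(1)$. On its intersection with $H$, Lemma 2.4 gives $\Phi(W^*)\le\Phi(W)+\xi$, with a deterministic $\xi=\delta^{u-o(1)}=o(\delta^3)$. Thus, for every Borel set $S$,

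$$(1-o(1))\,P(Y\in S,\ \Phi(W)\le\delta,\ H)\le P(Y\in S)\,G(\delta+\xi).$$

By (7), $G(\delta+\xi)/G(\delta)\to1$. Hence $P_\delta(Y\in S)\le P(Y\in S)+o(1)$ uniformly in $S$, which is the claim. $\square$

*Proof of Theorem 3.1.* We first identify the center. By Lemma 2.1(b), the processes $\alpha_i(t)=\sqrt n(F_{\mathbf x_i}(t)-t)$ can be coupled with independent bridges $W_i$ so that

$$\max_i\|\alpha_i-W_i\|=O_P\big(n^{-1/2}\log(mn)\big)=o_P\big((\log m)^{-3/2}\big).\tag{10}$$

Given $W_i$, the variables $\|W_i-W_j\|-\|W_i\|$ for $j\ne i$ are i.i.d. They are uniformly sub-Gaussian, being bounded in absolute value by $\|W_j\|$. By the union bound, their averages are within $O_P(\sqrt{\log m/m})$ of their conditional means for all $i$ at once. Therefore, uniformly in $i$,

$$\frac{\sqrt n}{m-1}\sum_jd_{KS}(\mathbf x_i,\mathbf x_j)=E\|B\|+\Phi(W_i)+o_P\big((\log m)^{-3/2}\big).\tag{11}$$

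Let $I$ minimize $\Phi(W_i)$, and let $\delta$ be the second smallest of these values. Since $G$ is continuous, the conditional law of $W_I$ given $\delta$ is $P_\delta$. Moreover, $G(\delta)$ is the second smallest of $m$ independent uniform variables, so it lies in $[m^{-2},m^{-1/2}]$ with probability tending to one. In that case (6) gives

$$c(\log m)^{-1/2}\le\delta\le C(\log m)^{-1/2}.\tag{12}$$

By (7), $P_\delta(\Phi(W)>\delta-\xi)\le C\xi/\delta^3$ for $0<\xi\le\delta/2$. The error in (11) is thus negligible compared with the gap $\delta-\Phi(W_I)$. It follows that $\mathbf c=\mathbf x_I$ with probability tending to one.

By (10), it remains to prove the limit statements for $W$ under $P_\delta$, along any deterministic sequence satisfying (12). Along such a sequence $t_3/\tau\to1$. Fix $0<\eta<1$, and put $t=t_{3+\eta}$ and $t'=t_{3-\eta}$. Eventually $t<\tau<t'$ and $t'-t\le C\eta\tau$. Apply Lemma 3.2 on $[t',1-t']$, and (2) on $[t,t']$ and $[1-t',1-t]$. With probability at least $1-8e^{-c/\sqrt\eta}-o(1)$,

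$$\|W\|_{[t,1-t]}\le2\eta^{1/4}\sqrt\tau.$$

On this event $\tau^{-1/2}W(\tau s)$ is uniformly within $2\eta^{1/4}$ of

$$\sqrt{t/\tau}\;Y_1(\min\{1,\tau s/t\}),$$

and the same holds for the right tail with $Y_2$. Here $t/\tau\to9/(3+\eta)^2$, and $Y$ converges by Lemma 3.3. Letting $m\to\infty$ and then $\eta\to0$ proves the first two assertions. They imply $\|\alpha\|/\sqrt\tau\Rightarrow\max\{\|B_1\|,\|B_2\|\}$, and Kolmogorov's formula for the law of $\|B\|$ gives the last one. $\square$

## 4. FIXED SAMPLE SIZE

Theorem 3.1 leaves open whether an unlimited number of sequences would remove the error in the tails. It does not, because for finite $n$ the criterion favors centers with misplaced tails.

**Theorem 4.1.** *Fix $n\ge2$, and let $\mathbf c_m$ be the center of the first $m$ members of an infinite cluster. Almost surely, $F_p(\min\mathbf c_m)\to0$ and $F_p(\max\mathbf c_m)\to1$. Moreover, there are absolute constants $\eta>0$ and $n_0$ such that, for $n\ge n_0$,*

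$$\liminf_{m\to\infty}d_{KS}(\mathbf c_m,p)\ge\eta\,n^{-2/3}\quad\text{almost surely.}$$

*Proof.* Rescale so that $p$ is uniform on $[0,n]$. The counting function $X=nF_{\mathbf x}$ of a sequence is then a unit-rate Poisson process conditioned on $X(n)=n$. For a candidate $\mathbf z$ with $0\le z_1\le\dots\le z_n\le n$, almost surely

$$n\,d_{KS}(\mathbf x,\mathbf z)=\max_i\max\{i-X(z_i),\ X(z_i)-i+1\}.\tag{13}$$

Let $R(\mathbf z)$ be the expectation of (13). It is continuous by dominated convergence.

We begin with the usual consistency argument for medoids [4–6]. By Hoeffding's inequality and the Borel-Cantelli lemma, almost surely

$$\max_{i\le m}\Big|\frac n{m-1}\sum_{j\le m}d_{KS}(\mathbf x_i,\mathbf x_j)-R(\mathbf x_i)\Big|\to0.$$

The sorted sequences are almost surely dense in the compact set of candidates. Hence every limit point of $\mathbf c_m$ minimizes $R$. The function

$$n\,d_{KS}(\mathbf z,p)=\tfrac12+\max_i|z_i-i+\tfrac12|\tag{14}$$

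is continuous, so it suffices to study a minimizer $\mathbf z$.

The term $i=1$ in (13) is at least $1$, and equals $1$ when $z_1=0$. If $z_1>0$, moving it to $0$ therefore never increases (13). On the event $X(z_1)=n$, which has positive probability, it lowers (13) from $n$ to $n-1$. Thus $z_1=0$, and by symmetry $z_n=n$.

For the second assertion, put $k=\lceil n^{1/3}\rceil$ and $L=\eta k$ with $\eta\le1/8$. Let $Z=nF_{\mathbf z}$, take norms over $[0,n]$, and suppose $|Z(t)-t|\le L$ for all $t$. Form $\mathbf z'$ by moving all points of $\mathbf z$ in $[0,4L]$ to $0$. Its counting function is $Z'=\max\{Z,Z(4L)\}$, where $3L\le Z(4L)\le5L$. We show that $R(\mathbf z')<R(\mathbf z)$.

The move increases the distance to $X$ only if the new distance is the supremum of $Z'-X$ on $[0,4L]$. Both distances are then at most $5L$, so $|X(t)-t|\le6L$ for all $t$. By the central limit theorem, a Poisson increment over an interval of length $L^2$ differs from its mean by more than $12L$ with probability at least $c$, once $L$ is large. There are $\lfloor n/L^2\rfloor$ such disjoint intervals, and the conditioning costs a factor $C\sqrt n$. The expected increase is therefore at most

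$$CL\sqrt n\,e^{-ck/\eta^2}.\tag{15}$$

Next consider the event

$$A=\{X(L)=X(k)=k,\ \ |X(t)-t|\le k/2\text{ for }k\le t\le n\}.$$

On $A$ we have $\|X-Z\|\ge k-Z(L)\ge k-2L$, whereas

$$\|X-Z'\|\le\max\{k-3L,\ 5L,\ k/2+L\}=k-3L.$$

The move thus decreases the distance by at least $L$ on $A$.

The probability of $A$ is at least the unconditioned Poisson probability of $A\cap\{X(n)=n\}$. The requirement on $[0,k]$ has probability $e^{-k}L^k/k!\ge(\eta/e)^k$. Cut $[k,n-k/4]$ into $k$ equal blocks, whose length is asymptotic to $k^2$. By Donsker's theorem, from any starting value in $[-k/8,k/8]$, the process $X(t)-t$ stays in $[-k/2,k/2]$ during a block and ends it in $[-k/8,k/8]$ with probability at least $c$. The final interval, of length $k/4$, must then contain a specified number of points between $k/8$ and $3k/8$. This has probability at least $e^{-Ck}$ and keeps $|X(t)-t|\le k/2$. The expected decrease is therefore at least

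$$L\,\eta^ke^{-Ck}.\tag{16}$$

The constants in (15) and (16) do not depend on $\eta$. For a small fixed $\eta$ and all large $n$, (16) exceeds (15), which contradicts minimality. Hence $d_{KS}(\mathbf z,p)>L/n\ge\eta n^{-2/3}$. $\square$

## 5. COMPARISON OF CENTERS

These errors are not forced by the requirement that the center be a member of the cluster. Algorithm 1 keeps that requirement and uses the familiar device of rounding an average to the nearest data point.

> **Algorithm 1** Center update by pooling
>
> **Input:** a cluster $\{\mathbf x_i\}_{i=1}^m$.
> Concatenate the sequences into one sequence $\bar{\mathbf x}$ of length $mn$.
> **Return** $\mathbf c^*\in\arg\min_{\mathbf x_i}d_{KS}(\mathbf x_i,\bar{\mathbf x})$.

**Theorem 5.1.** *Under the conditions of Theorem 3.1, $\sqrt{n\log m}\,d_{KS}(\mathbf c^*,p)\to\pi/\sqrt8$ in probability, and the member closest to $p$ has the same limit. Moreover, $m^{1-o_P(1)}$ members are closer to $p$ than the medoid $\mathbf c$. For fixed $n$ and $m\to\infty$, $d_{KS}(\mathbf c^*,p)\to1/(2n)$ almost surely.*

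*Proof.* The triangle inequality gives

$$0\le d_{KS}(\mathbf c^*,p)-\min_id_{KS}(\mathbf x_i,p)\le2d_{KS}(\bar{\mathbf x},p).$$

By Lemma 2.1(a), the right side is $O_P((mn)^{-1/2})$, and it tends to zero almost surely for fixed $n$. By (3), $\log P(\|B\|<a)\sim-\pi^2/(8a^2)$ as $a\to0$. Hence $\sqrt{\log m}\min_i\|W_i\|\to\pi/\sqrt8$ in probability, and (10) gives the first assertion.

For fixed $x>0$, the number of indices with $\|W_i\|<x\sqrt\tau$ is binomial with mean $m\exp(-O((\log\log m)^2))=m^{1-o(1)}$. By Theorem 3.1, the limiting probability that $\|\alpha\|>2x\sqrt\tau$ tends to one as $x\to0$. With (10), this gives the second assertion. The last follows from (14) and the density of the sorted sequences. $\square$

Table 1 collects the results. They are asymptotic, and $\log\log m$ grows so slowly that the constant $\pi/3$ should not be expected to be accurate at practical cluster sizes. We do not prove an upper bound matching $n^{-2/3}$, and cluster sizes between the two regimes are not treated.

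**Table 1:** KS distance from the center to $p$ as $m\to\infty$

| | $(\log m)^5\ll n$ | $n$ large and fixed |
|---|---|---|
| Center update of [1] | $\dfrac{\pi\max\{\lVert B_1\rVert,\lVert B_2\rVert\}}{3\sqrt n\,\log\log m}$ | at least $\eta n^{-2/3}$ |
| Algorithm 1, and the best member | $\dfrac{\pi}{\sqrt{8n\log m}}$ | $\dfrac1{2n}$ |
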